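\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\H}{\mathcal H}
\newcommand{\RA}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\sss}{\mathsf s}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\weak}{\rightharpoonup}
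\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}

\title[Minimal number of projections in methods of partial inverses]
{The minimal number of projections in stationary methods of partial inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H05, 47J25, 65K05, 65K15, 90C25}

\begin{document}

\begin{abstract}
The forward-partial inverse-half-forward algorithm finds a zero of the sum of a
maximally monotone operator, a monotone Lipschitzian operator $B$, a cocoercive
operator, and the normal cone to a closed vector subspace $V$. It uses three
projections onto $V$ per iteration. We determine how far this number can be
reduced among the methods that, like this one, have fixed scalar coefficients,
store only a pair in $V\times V^\bot$, and drive its first component to a
solution while the second remains bounded. Any fixed finite number of resolvent
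and forward evaluations per iteration is allowed. If $B$ is evaluated only on
$V$, as in that algorithm, three projections are necessary. If $B$ may be
evaluated anywhere, the minimum is two: no method with one projection works on
all problems, and we give a method with two that accepts the same step-sizes,
provided its multiplier update is suitably damped. The lower bounds use only
affine problems of dimension at most ten. We apply the new method to composite
convex optimization.

\bigskip
\noindent\textbf{Keywords.} {\it Splitting algorithms, partial inverse,
lower bounds, monotone operator theory.}
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the number of projections needed to enforce the
subspace constraint in the following inclusion, where $N_V$ stands for the normal
cone to $V$.

\begin{pro}\label{prob:main}
Fix $L$ and $\beta$ in $\RPP$. The data are a real Hilbert space $\H$, a closed
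vector subspace $V\subset\H$, a maximally monotone operator
$A\colon\H\to2^\H$, a monotone $L$-Lipschitzian operator $B\colon\H\to\H$, and a
$\beta$-cocoercive operator $C\colon\H\to\H$. We wish to
\begin{equation}
\text{find}\quad x\in\H\quad\text{such that}\quad 0\in Ax+Bx+Cx+N_Vx.
\end{equation}
The set $Z$ of solutions is assumed to be nonempty.
\end{pro}

When $B=C=0$, Problem~\ref{prob:main} is solved by Spingarn's method of partial
inverses \cite{Spingarn}. It stores a point of $V$ and a multiplier in $V^\bot$,
which together amount to one vector of $\H$, and it projects once per iteration.
Methods with the same storage were obtained for $B=0$ in \cite{BA1} and for $C=0$
in \cite{BA2}. For $B=0$, the splitting of Davis and Yin \cite{DY} still needs only
one projection. The general case was solved by Brice\~no-Arias, Chen, Rold\'an, and
Tang \cite{BCRT}. Their \emph{forward-partial inverse-half-forward} algorithm
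(FPIHF) combines partial inverses with the forward-backward-half forward splitting
(FBHF) of \cite{BAD}, which extends Tseng's method \cite{Tseng}. FPIHF projects
three times per iteration. In the experiments of \cite[Section~5]{BCRT}, where a
projection amounts to solving a linear system, these three projections are given
as the reason for its high cost per iteration.

As far as we know, this count has been lowered only by storing more. The two
methods of Rold\'an \cite{Roldan1} use two projections, but keep a vector from the
previous iteration and take smaller step-sizes. If $N_V$ is treated as a general
maximally monotone operator, the forward-reflected-Douglas--Rachford method of Ryu
and V\~u \cite{RyuVu} and the primal-dual method of \cite{Roldan2} use one
projection, again with additional stored variables. The
forward-Douglas--Rachford-forward method, also studied in \cite{RyuVu}, stores a
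single vector but diverges in general. For a normal cone $N_V$, its convergence is
proved when $B$ has the form $P_V\circ B_1\circ P_V$, which hides further
projections.

Lower bounds for splitting methods were initiated by Ryu \cite{Ryu} and developed
in \cite{MT,MBG}. They bound the number of stored vectors by asking when the
solutions can be encoded as fixed points. That question gives no obstruction here.
The Davis--Yin iteration, with $B+C$ as its forward operator, already has the
right fixed points and uses one projection. What it lacks is convergence.

In this paper we find the exact number of projections within the class of
\emph{schemes} introduced in Definition~\ref{d:scheme}. A scheme stores a pair
$(x,y)\in V\times V^\bot$ and combines evaluations of $B$, $C$, $P_V$, and
resolvents of $A$ with fixed real coefficients. It builds the next pair from the
old one and from the components in $V$ and $V^\bot$ of the vectors it has
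projected. Only the projections are counted. A scheme solves
Problem~\ref{prob:main} if $x_n$ always converges weakly to a solution and $y_n$
remains bounded. It is \emph{internal} if it evaluates $B$ only at linear
combinations of $x$ and of the projections already computed. FPIHF is internal,
which is why it needs no information on $B$ outside $V$. We prove the following.
\begin{enumerate}
\item No scheme with one projection solves Problem~\ref{prob:main}
(Theorem~\ref{t:one}).
\item No internal scheme with two projections solves Problem~\ref{prob:main}
(Theorem~\ref{t:two}). Thus the count of FPIHF is optimal among internal schemes.
\item A scheme with two projections, which evaluates $B$ once outside $V$, solves
Problem~\ref{prob:main} for every step-size allowed in \cite{BCRT}, provided its
multiplier update is suitably damped (Corollary~\ref{c:steps}). Its other
evaluations are as many as in FPIHF.
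\end{enumerate}
The lower bounds do not cover coefficients that depend on the iteration or on the
iterates. The methods recalled above show that the restriction on storage cannot
be dropped.

Both lower bounds rest on one necessary condition. On a problem with skew
operators and a complex line of solutions, the iteration has the eigenvalue $1$.
Adding $\sigma\id$ to $B$ moves this eigenvalue to $1+\sigma/K+O(\sigma^2)$, and
convergence for all small $\sigma$ with $\re\sigma>0$ forces $K$ to be real. We
show that $K$ cannot always be real when a projection is missing. The idea of
testing a splitting on rotations comes from \cite[Theorem~2]{Ryu} and
\cite[Theorem~4.2]{RyuVu}, where it is applied to explicitly given iterations.

Section~\ref{sec:notation} defines schemes and prepares the test problems.
Section~\ref{sec:main} contains the two lower bounds and the new algorithm.
Section~\ref{sec:app} applies that algorithm to the composite minimization problem
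of \cite{BCRT}.

\section{Notations and preliminaries}\label{sec:notation}

We follow the terminology of \cite{BC}. The scalar product of $\H$ is
$\scal{\cdot}{\cdot}$, weak convergence is written $\weak$, and
$J_{\gamma A}=(\id+\gamma A)^{-1}$. We abbreviate the projections onto $V$ and
$V^\bot$ to $P$ and $P^\bot=\id-P$. Recall that $N_Vx=V^\bot$ if $x\in V$, and
$N_Vx=\varnothing$ otherwise. The number
\begin{equation}
\chi=\frac{4\beta}{1+\sqrt{1+16\beta^2L^2}}
\end{equation}
is the positive root of $\gamma^2L^2+\gamma/(2\beta)=1$. The explicit form of FPIHF
is as follows.

\begin{prop}[{\cite[Corollary~3.3]{BCRT}}]\label{p:fpihf}
In the setting of Problem~\ref{prob:main}, let $\gamma\in\left]0,\chi\right[$, let
$(x_0,y_0)\in V\times V^\bot$, and iterate
\begin{equation}\label{e:fpihf}
(\forall n\in\N)\quad
\left\lfloor
\begin{aligned}
&p_n=J_{\gamma A}\big(x_n+\gamma y_n-\gamma P(B+C)x_n\big)\\
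&r_n=Pp_n\\
&x_{n+1}=r_n+\gamma P(Bx_n-Br_n)\\
&y_{n+1}=y_n-(p_n-r_n)/\gamma.
\end{aligned}
\right.
\end{equation}
Then $(y_n)_{n\in\N}$ converges weakly, and $(x_n)_{n\in\N}$ converges weakly to a
point of $Z$.
\end{prop}

\begin{defi}\label{d:scheme}
A \emph{scheme with $k$ projections} is a finite list of instructions which maps
$(x,y)\in V\times V^\bot$ to $(x^+,y^+)\in V\times V^\bot$. Starting from $x$ and
$y$, each instruction either forms a real linear combination of available vectors,
or applies to one of them $B$, $C$, $P$, or a resolvent $J_{\gamma A}$ with
$\gamma>0$. Exactly $k$ instructions apply $P$, say to $w_1,\dots,w_k$ in this
order, and
\begin{equation}\label{e:update}
x^+=\alpha_0x+\sum_{j=1}^k\alpha_jPw_j,\qquad
y^+=\vartheta_0y+\sum_{j=1}^k\vartheta_j(w_j-Pw_j).
\end{equation}
Different instructions may use different values of $\gamma$. All the parameters are
real numbers which may depend on $L$ and $\beta$, but on nothing else.

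The scheme is \emph{internal} if $B$ is applied only to linear combinations of $x$
and of the vectors $Pw_j$ already computed. It \emph{solves}
Problem~\ref{prob:main} if, for every instance and every
$(x_0,y_0)\in V\times V^\bot$, the orbit $(x_n,y_n)_{n\in\N}$ is such that
$(y_n)_{n\in\N}$ is bounded and $(x_n)_{n\in\N}$ converges weakly to a point of $Z$.
\end{defi}

The form \eqref{e:update} is what keeps the pair in $V\times V^\bot$ without
further projections. Recurrence \eqref{e:fpihf} is an internal scheme with three
projections, where $w_1=(B+C)x$, $w_2=p$, and $w_3=Bx-Br$. Since idle projections
can be added, impossibility for $k$ projections implies impossibility for fewer.
Rescaling $y$ by a nonzero constant affects none of the properties in
Definition~\ref{d:scheme}.

We now describe the problems used in the lower bounds. In a \emph{test instance},
$\H$ is $\R^N$ or $\CC^N$, seen as a real Hilbert space, $C=0$, $B$ is a real or
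complex matrix, and
\begin{equation}\label{e:test}
A\colon u\mapsto au-c,\qquad\text{so that}\qquad
J_{\gamma A}\colon u\mapsto\frac{u+\gamma c}{1+\gamma a}.
\end{equation}
Here $a$ and $c$ are vectors, $\re a_j\ge0$ for every $j$, and products and
quotients of vectors are taken coordinatewise. We write $\one=(1,\dots,1)$. If
$\re a_j>0$ for every $j$, there is at most one solution. A matrix $B$ is
\emph{admissible} if it is monotone and $\|B\|\le L$. The admissible real matrices
form a set with nonempty interior.

Let $\RA$ be the algebra of real rational functions of a variable $\sa$ which are
bounded at infinity and have all their poles in $\left]-\infty,0\right[$. Let
$\RA_0$ be the ideal of those vanishing at infinity. Thus
$1/(1+\gamma\sa)\in\RA_0$ and $\sa\RA_0\subset\RA$. We write $\RA[\sbb]$ and
$\RA_0[\sbb]$ for the polynomials in a second variable $\sbb$ with coefficients in
these sets. On a test instance, a function $\phi\in\RA$ also denotes the vector
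$(\phi(a_j))_{1\le j\le N}$ and the operator of multiplication by it.

\begin{lem}\label{l:fix}
Suppose that a scheme solves Problem~\ref{prob:main}. On a test instance with
$Z=\{\overline x\}$, it has a fixed point, and every fixed point has first
component $\overline x$.
\end{lem}

\begin{proof}
The map $(x,y)\mapsto(x^+,y^+)$ is affine and has bounded orbits. Hence any cluster
point of the Ces\`aro means of an orbit is a fixed point. A fixed point is a
constant orbit, which gives the second claim.
\end{proof}

A \emph{consensus instance} is a test instance of the following kind. Given
positive weights $\pi_1,\dots,\pi_N$ with sum $1$, set $\E u=\sum_j\pi_ju_j$, endow
$\H=\CC^N$ with the scalar product $\re\E(u\overline v)$, and take $V=\CC\one$ and
$c=0$. We identify $V$ with $\CC$, so that $P=\E$, and we set
\begin{equation}
b=B\one\quad\text{and}\quad s=a+b.
\end{equation}
Then $Z=\{0\}$ if $\E s\ne0$, and $Z=V$ if $\E s=0$. The next lemma contains the
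necessary condition announced in the introduction.

\begin{lem}\label{l:real}
Suppose that a scheme solves Problem~\ref{prob:main}, and consider a consensus
instance with $\|B\|<L$. Suppose that, when $B$ is replaced by $B+\sigma\id$ with
$\sigma\in\CC$ small and $\re\sigma\ge0$, the scheme acts on $z=x+y$ by
\begin{equation}\label{e:resform}
z^+=z+M_\sigma\big((s+\sigma\one)x-y\big),
\end{equation}
where $M_\sigma$ is a complex matrix depending polynomially on $\sigma$. Set
$M=M_0$. Then the following hold.
\begin{enumerate}
\item[(i)] If $\E s\ne0$, then $\ker M\subset V^\bot$.
\item[(ii)] If $\E s=0$ and $M$ is invertible, then $K=\E M^{-1}(\one+s)$ is real.
\end{enumerate}
\end{lem}

\begin{proof}
(i): Let $\rho\in\ker M$, and set $x=\E\rho/\E s$ and $y=sx-\rho\in V^\bot$. Then
$(x,y)$ is a fixed point, so $x=0$ by Lemma~\ref{l:fix}.

(ii): We may assume that $K\neq0$. For $y\in V^\bot$ and small $\sigma$, the vector
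$\one+y$ is an eigenvector of \eqref{e:resform} with eigenvalue $1+\mu$ if and only
if
\begin{equation}\label{e:eig}
y+\mu M_\sigma^{-1}(\one+y)=s+\sigma\one.
\end{equation}
For $\sigma=0$, this holds at $(\mu,y)=(0,s)$. The derivative of the left-hand side
at that point is $(\dot\mu,\dot y)\mapsto\dot y+\dot\mu M^{-1}(\one+s)$, which is a
bijection from $\CC\times V^\bot$ to $\H$ because $K\ne0$. The implicit function
theorem gives a holomorphic branch $(\mu(\sigma),y(\sigma))$, and applying $\E$ to
\eqref{e:eig} yields $\mu(\sigma)=\sigma/K+O(|\sigma|^2)$.

If $\sigma$ is small and $\re\sigma>0$, then $B+\sigma\id$ is admissible and the only
solution is $0$. The orbit of the eigenvector satisfies $x_n=(1+\mu(\sigma))^n$, so
$\re\mu(\sigma)<0$. Letting $\sigma\to0$ along rays, we get $\re(\sigma/K)\le0$ on
the whole right half-plane. Hence $K$ is real.
\end{proof}

\section{Main results}\label{sec:main}

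We begin with the lower bounds. In both proofs, Lemma~\ref{l:fix} reduces the scheme
to the form \eqref{e:resform}, and Lemma~\ref{l:real} then leads to a contradiction.

\begin{teo}\label{t:one}
No scheme with one projection solves Problem~\ref{prob:main}.
\end{teo}

\begin{proof}
Suppose that such a scheme exists. We use only test instances in which $B$ is the
multiplication by a vector $b$, and we evaluate functions of $(\sa,\sbb)$ at the
points $(a_j,b_j)$. Set $\sss=\sa+\sbb$, $s=a+b$, and $m=Ax+Bx=sx-c$.

\emph{Step 1: normal form.} By \eqref{e:test} and induction on the instructions,
every vector computed before the projection has the form
$\phi_1x+\tilde\phi y-\phi c$, where $\phi_1,\tilde\phi\in\RA[\sbb]$ and
$\phi\in\RA_0[\sbb]$ do not depend on the instance. Hence
\[
w_1=\phi m+\tilde\phi y+ex,\qquad\text{where}\quad e=\phi_1-\sss\phi.
\]
Take $V=\H=\R$, $a>0$, and $0<b<L$. If $c=sx$, then $x$ is the solution, so
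Lemma~\ref{l:fix} gives $\alpha_0+\alpha_1e(a,b)=1$. If $c=0$, it follows that
$x^+=(1+\alpha_1\phi s)x$, and convergence to $0$ forces $\alpha_1\phi\ne0$. Thus $e$
is constant. After absorbing $\alpha_1$ into $\phi$ and $\tilde\phi$, the scheme reads
\[
w=\phi m+\tilde\phi y,\qquad x^+=x+Pw,\qquad y^+=y+P^\bot(\theta_0y+\theta_1w)
\]
for some real constants $\theta_0$ and $\theta_1$. Note that $\phi$ is not constant,
being a nonzero element of $\RA_0[\sbb]$.

Next take $\H=\R^3$, $V^\bot=\R\one$, $c=-\one$, $a_j>0$, and $0<b_j<L$. The solution
is $0$, so there is a fixed point $(0,t\one)$, at which $m=\one$. This means that
$\phi+t\tilde\phi$ takes the same value $\kappa$ at the three points $(a_j,b_j)$, and
that $\theta_0t+\theta_1\kappa=0$. Fix the first two points so that $\phi$ takes
different values at them. They determine $t$ and $\kappa$, and $t\ne0$. Letting the
third point vary, we get $\phi+t\tilde\phi=\kappa$ identically. Therefore
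$w=\phi(m-y/t)+\kappa y/t$. After replacing $y$ by $y/t$ and setting
$\theta=\theta_1/t$, the scheme becomes
\begin{equation}\label{e:nf1}
\rho=m-y,\qquad x^+=x+P(\phi\rho),\qquad y^+=y+\theta P^\bot(\phi\rho).
\end{equation}
On consensus instances this is \eqref{e:resform}, with $M=(P+\theta P^\bot)\phi$.

We claim that $\theta\neq0$. Take $N=2$, equal weights, and the two points fixed
above. The vector $\rho=(\phi(a_2,b_2),-\phi(a_1,b_1))$ satisfies $\E(\phi\rho)=0$ and
$\E\rho\ne0$. If $\theta$ were $0$, this would contradict Lemma~\ref{l:real}(i).

\emph{Step 2: a functional equation.} For a real rational function $F$, write
$F^*(\sa,\sbb)=F(-\sa,-\sbb)$. At purely imaginary points, $F^*$ is the complex
conjugate of $F$. Set $\ell=1+\sss/\theta$ and $F=\ell/\phi$.

Take $N=2$ and purely imaginary points $(a_j,b_j)$ with $|b_j|<L$,
$\phi(a_j,b_j)\neq0$, and $\im s_1>0>\im s_2$. Choose the weights so that $\E s=0$.
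Since $M^{-1}(\one+s)=(\one+s/\theta)/\phi$, Lemma~\ref{l:real}(ii) gives
$\E(F-F^*)=0$. Hence $(F-F^*)/\sss$ has the same real value $\nu$ at both points.
Fixing the second point and varying the first, we obtain the identity
\begin{equation}\label{e:fe}
F-F^*=\nu\sss.
\end{equation}

\emph{Step 3: contradiction.} Write $\phi=U/D$ with $U\in\R[\sa,\sbb]$ and
$D\in\R[\sa]$ coprime. Since $\phi\in\RA_0[\sbb]\setminus\{0\}$, the polynomial $D$ is
not constant, and all its roots are negative. Let $G$ be a greatest common divisor of
$U$ and $U^*$. So is $G^*$, whence $G^*=\varepsilon G$ with $\varepsilon=\pm1$. Write
$U=GQ$. Then $U^*=\varepsilon GQ^*$, the polynomials $Q$ and $Q^*$ are coprime, and
\eqref{e:fe} becomes
\begin{equation}\label{e:poly}
\varepsilon\ell DQ^*-\ell^*D^*Q=\varepsilon\nu\,\sss\,GQQ^*.
\end{equation}
Thus $Q$ divides $\ell DQ^*$, and therefore $Q$ divides $\ell$. On the line $\sss=0$ we
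then have $\ell=\ell^*=1$, while $Q$ and $Q^*$ equal the same nonzero constant.
Restricting \eqref{e:poly} to this line gives $\varepsilon D(\sa)=D(-\sa)$. This is
impossible, because $D$ has a negative root and no positive one.
\end{proof}

\begin{teo}\label{t:two}
No internal scheme with two projections solves Problem~\ref{prob:main}.
\end{teo}

\begin{proof}
Suppose that such a scheme exists. On a test instance, set $m=Ax+Bx=(a+B)x-c$. The
scheme applies $B$ only to multiples of $x$ before the first projection, and only to
linear combinations of $x$ and $Pw_1$ before the second. By induction on the
instructions, and after eliminating $c$,
\begin{equation}\label{e:w12}
\begin{aligned}
w_1&=\phi m+\tilde\phi y+(e_1+f_1B)x,\\
w_2&=\psi m+\tilde\psi y+(e_2+f_2B)x+(g+hB)Pw_1.
\end{aligned}
\end{equation}
All the coefficients belong to $\RA$ and are independent of the instance. Moreover
$\phi,\psi\in\RA_0$, since $c$ enters only through resolvents.

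\emph{Step 1: the case $V=\H$.} Take $V=\H=\R^2$, $a\in\RPP^2$, and $c=(a+B)x$, so that
$m=0$ and $x$ is the solution. By Lemma~\ref{l:fix},
\begin{equation}\label{e:matid}
(\alpha_0-1)\id+\big(\alpha_1+\alpha_2(g+hB)\big)(e_1+f_1B)+\alpha_2(e_2+f_2B)=0.
\end{equation}
This holds for every admissible $B$, hence for every matrix $B$, and each homogeneous
part in $B$ vanishes separately. In particular, \eqref{e:matid} holds as an identity of
rational functions when $a$ and $B$ are scalars. Therefore, when $V=\H=\CC$, $a=c=0$,
and $B=b$, we have
\[
x^+=(1+\lambda_1b+\lambda_2b^2)x,\quad\text{where}\quad
\begin{cases}
\lambda_1=\alpha_2\psi(0)+(\alpha_1+\alpha_2g(0))\phi(0)\\
\lambda_2=\alpha_2h(0)\phi(0).
\end{cases}
\]
Convergence to $0$ for $b=\ii L$ gives $\lambda_2>0$. Convergence for $b=L$ then gives
$\lambda_1<0$. In particular, $\alpha_2$, $h$, and $\phi$ are nonzero.

The quadratic part of \eqref{e:matid} is $\alpha_2hBf_1B=0$, so $f_1=0$. The linear part
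is then $f_2B+hBe_1=0$, and its $(1,2)$ entry gives $f_2(a_1)+h(a_1)e_1(a_2)=0$ for all
$a_1,a_2>0$. Hence $e_1$ is constant and $f_2=-e_1h$. Finally, the constant part gives
$\alpha_2(e_2+ge_1)=1-\alpha_0-\alpha_1e_1$.

Insert these relations into \eqref{e:w12} and \eqref{e:update}, and rename
$(\alpha_2\psi,\alpha_2\tilde\psi,\alpha_1+\alpha_2g,\alpha_2h)$ as
$(\psi,\tilde\psi,g,h)$. On every test instance, the scheme now reads
\begin{equation}\label{e:half}
\begin{aligned}
r&=P(\phi m+\tilde\phi y),& w&=\psi m+\tilde\psi y+(g+hB)r,\\
x^+&=x+Pw,& y^+&=y+P^\bot\big(\theta_0y+\theta_1(\phi m+\tilde\phi y)+\theta_2w\big),
\end{aligned}
\end{equation}
for some real constants $\theta_j$. In the new notation,
\begin{equation}\label{e:nondeg}
\phi\ne0,\qquad h\ne0,\qquad\text{and}\qquad\psi(0)+g(0)\phi(0)=\lambda_1\ne0.
\end{equation}

\emph{Step 2: normal form.} Take $\H=\R^3$, $V^\bot=\R\one$, $c=-\one$, and
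$a\in\RPP^3$ with $h(a_j)\neq0$ for every $j$. For every admissible $B$ the solution is
$0$, so there is a fixed point $(0,t\one)$, at which $m=\one$. Set
$r(t)=P(\phi+t\tilde\phi)$. The condition $Pw=0$ says that, for some $\tau\in\R$,
\begin{equation}\label{e:generic}
Br(t)=\big(\tau\one-\psi-t\tilde\psi-g\,r(t)\big)/h.
\end{equation}
When $r(t)\neq0$, these are three independent linear conditions on $B$. The triples
$(B,t,\tau)$ satisfying \eqref{e:generic} with $r(t)\ne0$ thus form a smooth manifold
of dimension $8$, whose projection on $\R^{3\times3}$ has measure zero. Choose an
admissible $B$ outside this projection. Then $r(t)=0$ at the fixed point. Consequently,
there are real numbers $\kappa_1$ and $\kappa_2$ such that, for $j\in\{1,2,3\}$,
\[
(\phi+t\tilde\phi)(a_j)=\kappa_1,\qquad(\psi+t\tilde\psi)(a_j)=\kappa_2,
\qquad\text{and}\qquad\theta_0t+\theta_1\kappa_1+\theta_2\kappa_2=0.
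\]
Fix $a_1$ and $a_2$ with $\phi(a_1)\ne\phi(a_2)$. They determine $t$, $\kappa_1$, and
$\kappa_2$, and $t\neq0$. Letting $a_3$ vary, we get $\phi+t\tilde\phi=\kappa_1$ and
$\psi+t\tilde\psi=\kappa_2$ identically. Replace $y$ by $y/t$ and $\theta_j$ by
$\theta_j/t$. Then \eqref{e:half} depends on $m$ and $y$ only through $\rho=m-y$, apart
from the leading term $y$ in $y^+$. On consensus instances it takes the form
\eqref{e:resform}, with
\begin{equation}\label{e:nf2}
M\rho=Pw+P^\bot(\theta_1\phi\rho+\theta_2w),\qquad\text{where}\quad
w=\psi\rho+(g+hb)\,\E(\phi\rho).
\end{equation}

\emph{Step 3: a probe for the values at infinity.} Let $\mathcal F$ be the complex span
of $1$, $\phi$, $\psi$, $h$, and $h\phi$, and set $N=\dim\mathcal F\le5$. A nonzero
element of $\mathcal F$ has finitely many zeros. Hence every infinite subset of the
closed right half-plane contains points $a_1,\dots,a_N$ such that
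$f\mapsto(f(a_j))_{1\le j\le N}$ is a bijection from $\mathcal F$ to $\CC^N$. For such
points and equal weights, there exists $v\in\CC^N$ such that
\begin{equation}\label{e:probe}
(\forall f\in\mathcal F)\quad\E(fv)=f(\infty).
\end{equation}
In particular, $\E v=1$ and $\E(\phi v)=\E(\psi v)=\E(h\phi v)=0$. Set
\[
\Theta=\theta_1\phi+\theta_2\psi\qquad\text{and}\qquad\Lambda=\psi+(g-\sa h)\phi.
\]
Take the points $a_j$ real and positive, and $B=0$. Then $Mv=P^\bot(\Theta v)$, so
Lemma~\ref{l:real}(i) shows that $\Theta$ is not identically zero. Neither is $\Lambda$,
by \eqref{e:nondeg}.

\emph{Step 4: contradiction.} Let $\zeta\in\ii\R$ satisfy $|\zeta|<L$ and
$\Theta(\zeta)\Lambda(\zeta)\ne0$. When $a=\zeta\one$ and $b=-a$, the matrix $M$ acts as
$\Lambda(\zeta)$ on $V$ and as $\Theta(\zeta)$ on $V^\bot$. It is therefore invertible
for all nearby $a$ and $b$.

Choose the points $a_j$ of Step~3 on the imaginary axis and close to $\zeta$. For small
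$\epsilon\in\CC$, set
\[
s=\epsilon\Theta v\qquad\text{and}\qquad
B\colon u\mapsto-au+s\,\E u-\E(\overline su)\one.
\]
By \eqref{e:probe}, $\E s=0$, and hence $b=B\one=s-a$, in agreement with our notation.
The matrix $B$ is skew-adjoint and $\|B\|<L$. Denote by $M^\epsilon$ the corresponding
invertible matrix \eqref{e:nf2}. Set
\[
\rho_0=(M^0)^{-1}\one,\qquad r=\E(\phi\rho_0),\qquad\text{and}\qquad
\rho_\epsilon=\rho_0+\epsilon(1-\theta_2rh)v.
\]
We claim that $M^\epsilon\rho_\epsilon=\one+s$. First, \eqref{e:probe} gives
$\E(\phi\rho_\epsilon)=r$. The vector $w_\epsilon$ associated with $\rho_\epsilon$ in
\eqref{e:nf2} therefore satisfies
\[
w_\epsilon-w_0=\epsilon\big(\psi(1-\theta_2rh)+rh\Theta\big)v
=\epsilon(\psi+\theta_1rh\phi)v.
\]
Hence $\E w_\epsilon=\E w_0$, again by \eqref{e:probe}, and
\[
\theta_1\phi(\rho_\epsilon-\rho_0)+\theta_2(w_\epsilon-w_0)
=\epsilon(\theta_1\phi+\theta_2\psi)v=s.
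\]
Thus $M^\epsilon\rho_\epsilon=M^0\rho_0+s$, which proves the claim.

By Lemma~\ref{l:real}(ii), the number
\[
\E\rho_\epsilon=\E\rho_0+\epsilon\big(1-\theta_2rh(\infty)\big)
\]
is real for every small \emph{complex} $\epsilon$. It follows that $\E\rho_0$ is real and
that $\theta_2rh(\infty)=1$. In particular, $r$ is real.

Now let the points $a_j$ tend to $\zeta$. Then $\E\rho_0\to1/\Lambda(\zeta)$ and
$r\to\phi(\zeta)/\Lambda(\zeta)$, so $\phi(\zeta)$ is real. This holds for infinitely many
$\zeta\in\ii\R$, at which $\overline{\phi(\zeta)}=\phi(-\zeta)$. Hence $\phi$ is even.
Since it has no positive pole, it has no pole at all. Since it vanishes at infinity,
$\phi=0$, which contradicts \eqref{e:nondeg}.
\end{proof}

We turn to the upper bound. Theorem~\ref{t:two} shows that a scheme with two projections
must evaluate $B$ outside $V$. The following one does so at the output of the resolvent.

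\begin{algo}\label{algo:new}
In the setting of Problem~\ref{prob:main}, let $\gamma$ and $\theta$ be in $\RPP$, let
$(x_0,y_0)\in V\times V^\bot$, and iterate
\begin{equation}\label{e:new}
(\forall n\in\N)\quad
\left\lfloor
\begin{aligned}
&p_n=J_{\gamma A}\big(x_n+\gamma y_n-\gamma(B+C)x_n\big)\\
&x_{n+1}=P\big(p_n+\gamma(Bx_n-Bp_n)\big)\\
&y_{n+1}=y_n-\theta(p_n-Pp_n)/\gamma.
\end{aligned}
\right.
\end{equation}
\end{algo}

This is a scheme with two projections. Like FPIHF, it uses one resolvent, two evaluations
of $B$, and one of $C$. We state its convergence under a condition that will also serve in
Section~\ref{sec:app}. The proof adapts the Fej\'er estimate of \cite{BAD,Tseng}.

\begin{teo}\label{t:conv}
Suppose that there exist $\eta\ge1$ and $\kappa\ge0$ such that
$\kappa+\max\{0,\theta-1+1/\eta\}<1$ and
\begin{equation}\label{e:hyp}
\big(\forall(p,x,x')\in\H^3\big)\quad
\eta\gamma^2\|Bp-Bx\|^2-2\gamma\scal{p-x'}{Cx-Cx'}\le\kappa\|p-x\|^2.
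\end{equation}
Then the sequences generated by Algorithm~\ref{algo:new} satisfy $x_n\weak\overline x$ and
$y_n\weak\overline y$, for some $\overline x\in Z$ and
$\overline y\in V^\bot\cap(A+B+C)\overline x$.
\end{teo}

\begin{proof}
The set $S=\{(x,y)\in V\times V^\bot\mid y\in(A+B+C)x\}$ is nonempty, and the first
components of its elements form $Z$. Fix $(x,y)\in S$ and set
\[
d_n=p_n-x_n,\qquad\delta_n=\gamma(Bp_n-Bx_n),\qquad
E_n=\|x_n-x\|^2+\frac{\gamma^2}{\theta}\|y_n-y\|^2.
\]
By \eqref{e:new},
\begin{equation}\label{e:incl}
\gamma y_n-\gamma Cx_n-d_n+\delta_n\in\gamma(A+B)p_n.
\end{equation}
Since $y-Cx\in(A+B)x$, monotonicity yields
\begin{equation}\label{e:mono}
0\le2\scal{p_n-x}{\gamma(y_n-y)-d_n+\delta_n}-2\gamma\scal{p_n-x}{Cx_n-Cx}.
\end{equation}
We split the first scalar product along $V$ and $V^\bot$. Since
$P(\delta_n-d_n)=x_n-x_{n+1}$, the part in $V$ is
\[
2\scal{Pp_n-x}{x_n-x_{n+1}}=\|x_n-x\|^2-\|x_{n+1}-x\|^2-\|Pd_n\|^2+\|P\delta_n\|^2.
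\]
Since $P^\bot(p_n-x)=P^\bot d_n=\gamma(y_n-y_{n+1})/\theta$, the part in $V^\bot$ is
\[
\frac{\gamma^2}{\theta}\big(\|y_n-y\|^2-\|y_{n+1}-y\|^2\big)-(2-\theta)\|P^\bot d_n\|^2
+2\scal{P^\bot d_n}{P^\bot\delta_n}.
\]
The last term is at most $\|P^\bot d_n\|^2/\eta+\eta\|P^\bot\delta_n\|^2$. Using $\eta\ge1$,
\eqref{e:mono}, and \eqref{e:hyp}, we obtain
\[
E_{n+1}\le E_n-(1-\kappa)\|d_n\|^2+(\theta-1+1/\eta)\|P^\bot d_n\|^2
\le E_n-\varepsilon\|d_n\|^2,
\]
where $\varepsilon=1-\kappa-\max\{0,\theta-1+1/\eta\}>0$. Hence $(E_n)_{n\in\N}$ converges, the
iterates are bounded, and $d_n\to0$.

By \eqref{e:incl} and the Lipschitz continuity of $B$ and $C$, there exist
$u_n\in(A+B+C)p_n$ such that $u_n-y_n\to0$. Since $\scal{x_n}{y_n}=0$, it follows that
$\scal{p_n}{u_n}\to0$. Let $(\overline x,\overline y)\in V\times V^\bot$ be a weak sequential
cluster point of $(x_n,y_n)_{n\in\N}$. For every $(q,u)$ in the graph of $A+B+C$, passing to the
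limit in $\scal{p_n-q}{u_n-u}\ge0$ along the subsequence gives
$\scal{\overline x-q}{\overline y-u}\ge0$. The operator $A+B+C$ is maximally monotone
\cite[Corollaries~20.28 and~25.5(i)]{BC}, so $(\overline x,\overline y)\in S$. Opial's lemma
\cite[Lemma~2.47]{BC}, applied in the norm that defines $E_n$, completes the proof.
\end{proof}

\begin{cor}\label{c:steps}
The conclusion of Theorem~\ref{t:conv} holds in each of the following cases.
\begin{enumerate}
\item[(i)] $\gamma\in\left]0,\chi\right[$ and
$0<\theta<1-\gamma^2L^2/\big(1-\gamma/(2\beta)\big)$.
\item[(ii)] $2\gamma L+\gamma/(2\beta)<1$ and $0<\theta\le1$.
\end{enumerate}
The interval for $\theta$ in {\rm(i)} is nonempty for every $\gamma\in\left]0,\chi\right[$.
\end{cor}

\begin{proof}
By cocoercivity,
\begin{equation}\label{e:coco}
-2\gamma\scal{p-x'}{Cx-Cx'}\le2\gamma\|p-x\|\,\|Cx-Cx'\|-2\gamma\beta\|Cx-Cx'\|^2
\le\frac{\gamma}{2\beta}\|p-x\|^2.
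\end{equation}
Thus \eqref{e:hyp} holds with $\kappa=\eta\gamma^2L^2+\gamma/(2\beta)$. Take $\eta=1/(1-\theta)$ in
case (i), and $\eta=1/(\gamma L)$ in case (ii). The last claim follows from the definition of $\chi$.
\end{proof}

Theorems~\ref{t:one} and~\ref{t:two}, Proposition~\ref{p:fpihf}, and Corollary~\ref{c:steps}
together give the exact counts.

\begin{cor}\label{c:count}
Let $L$ and $\beta$ be in $\RPP$. The least number of projections in a scheme that solves
Problem~\ref{prob:main} is two. The least number in an internal scheme that solves it is three.
\end{cor}

\begin{rem}
\begin{enumerate}
\item The lower bounds use only affine instances with $C=0$ and of real dimension at most $10$.
They therefore apply as well to the problem of \cite{BA2}. Since the parameters of a scheme may
depend on $L$, small step-sizes do not help.

\item One may try to apply Spingarn's method to $A+B+C$, replacing its resolvent by a fixed number
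of forward-backward or Tseng steps with fixed step-sizes, started at $x_n$. This gives a scheme
with one projection. By Theorem~\ref{t:one}, it fails on some instance, however many inner steps
are taken.

\item Algorithm~\ref{algo:new} reduces to FBHF when $V=\H$. When $\theta=1$, it reduces to the
Davis--Yin method if $B=0$, and to Spingarn's method if $B=C=0$. When $\theta=1$ and $C=0$, it
differs from the forward-Douglas--Rachford-forward method of \cite{RyuVu} only in that the
correction $Bx_n-Bp_n$ is projected onto $V$.

\item In Corollary~\ref{c:steps}(i), the bound on $\theta$ tends to $0$ as $\gamma\uparrow\chi$,
whereas FPIHF needs no damping. A similar trade-off between the primal and dual step-sizes appears
in \cite[Theorem~4.2]{Roldan2}. We do not know whether it is unavoidable with two projections.

\item The bound $\chi$ cannot be raised, either in \eqref{e:fpihf} or in \eqref{e:new}. Indeed, let
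$\gamma\ge\chi$ and choose $l\in\left]0,1\right[$ with $1-\gamma/(2\beta)\le l^2\le\gamma^2L^2$. On
$V=\H=\CC$, take $A=N_{\R(l-\ii)}$, $\gamma B=\ii l\,\id$, and $\gamma C=2(1-l^2)P_{\ii\R}$. From
$x_0=l+\ii$, both methods give $p_0=l-\ii$ and $x_1=-x_0$. By linearity, $x_n=(-1)^nx_0$.
\end{enumerate}
\end{rem}

\section{Applications}\label{sec:app}

We now consider the problem treated in \cite[Example~4.5 and Section~5]{BCRT}, for which the
projections are the expensive operation.

\begin{pro}\label{prob:opt}
Let $\mathsf H$, $\mathsf K$, and $\mathsf G$ be real Hilbert spaces. Let
$\mathsf T\colon\mathsf H\to\mathsf K$ and $\mathsf L\colon\mathsf H\to\mathsf G$ be bounded linear
operators, with $\mathsf L\ne0$. Let $\mathsf f$ and $\mathsf g$ be proper lower semicontinuous
convex functions on $\mathsf H$ and $\mathsf G$, and let $\mathsf h\colon\mathsf K\to\R$ be convex
with a $\beta^{-1}$-Lipschitzian gradient. We wish to
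\[
\underset{\mathsf x\in\mathsf H}{\text{minimize}}\quad
\mathsf f(\mathsf x)+\mathsf g(\mathsf L\mathsf x)+\mathsf h(\mathsf T\mathsf x),
\]
assuming that
$\partial\mathsf f+\mathsf L^*\circ\partial\mathsf g\circ\mathsf L
+\mathsf T^*\circ\nabla\mathsf h\circ\mathsf T$ has a zero.
\end{pro}

Following \cite{BCRT}, set $\H=\mathsf H\oplus\mathsf K\oplus\mathsf G$ and
\begin{equation}\label{e:lift}
\begin{cases}
V=\{(\mathsf x,\mathsf w,\mathsf u)\in\H\mid\mathsf w=\mathsf T\mathsf x\}\\
A\colon(\mathsf x,\mathsf w,\mathsf u)\mapsto
\partial\mathsf f(\mathsf x)\times\{0\}\times\partial\mathsf g^*(\mathsf u)\\
B\colon(\mathsf x,\mathsf w,\mathsf u)\mapsto(\mathsf L^*\mathsf u,0,-\mathsf L\mathsf x)\\
C\colon(\mathsf x,\mathsf w,\mathsf u)\mapsto(0,\nabla\mathsf h(\mathsf w),0).
\end{cases}
\end{equation}
This is an instance of Problem~\ref{prob:main} with $L=\|\mathsf L\|$, and the first component of
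each of its solutions solves Problem~\ref{prob:opt}. Each projection costs one application of
$(\id+\mathsf T\mathsf T^*)^{-1}$. Hence Algorithm~\ref{algo:new} needs two such applications per
iteration, where FPIHF needs three. Its range of step-sizes can also be determined.

\begin{prop}\label{p:opt}
Apply Algorithm~\ref{algo:new} to \eqref{e:lift}, and set
$\overline\gamma=\min\{2\beta,1/\|\mathsf L\|\}$.
\begin{enumerate}
\item[(i)] If $0<\gamma<\overline\gamma$ and $0<\theta<1-\gamma^2\|\mathsf L\|^2$, then the first
component of $x_n$ converges weakly to a solution to Problem~\ref{prob:opt}.
\item[(ii)] If $\gamma>\overline\gamma$, there is an instance of Problem~\ref{prob:opt}, with the same
$\beta$ and $\|\mathsf L\|$, on which the algorithm has unbounded orbits for every $\theta>0$.
\end{enumerate}
\end{prop}

\begin{proof}
(i): Write $p-x=(d_1,d_2,d_3)$. Then $\|Bp-Bx\|^2\le L^2(\|d_1\|^2+\|d_3\|^2)$. Moreover,
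$\nabla\mathsf h$ is $\beta$-cocoercive \cite[Corollary~18.17]{BC}, so \eqref{e:coco} holds with
$\|d_2\|$ in place of $\|p-x\|$. Hence Theorem~\ref{t:conv} applies with $\eta=1/(1-\theta)$ and
$\kappa=\max\{\eta\gamma^2L^2,\gamma/(2\beta)\}<1$.

(ii): Suppose first that $\gamma L>1$. Take $\mathsf H=\mathsf K=\mathsf G=\R$, $\mathsf f=\mathsf h=0$,
$\mathsf g=\iota_{\{0\}}$, $\mathsf T=0$, and $\mathsf L=L$. Each iteration multiplies the squared norm
of $(\mathsf x,\mathsf u)$ by $1-\gamma^2L^2+\gamma^4L^4>1$.

Now suppose that $\gamma>2\beta$. Take $\mathsf H=\R^2$, $\mathsf K=\mathsf G=\R$,
$\mathsf f=\mathsf g=0$, $\mathsf h=|\cdot|^2/(2\beta)$, $\mathsf T(\xi_1,\xi_2)=\tau\xi_1$, and
$\mathsf L(\xi_1,\xi_2)=L\xi_2$. Each iteration multiplies $\xi_1$ by
$1-\gamma\tau^2/(\beta(1+\tau^2))$, which is less than $-1$ for large $\tau$.
\end{proof}

\begin{rem}
The fused LASSO experiments of \cite[Section~5]{BCRT} use $\beta=1/5$ and $L=2$, for which
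$\chi\approx0.277$. With these constants, Proposition~\ref{p:opt} allows every $\gamma<0.4$, with
$0<\theta<1-4\gamma^2$. This larger range comes from the fact that $B$ and $C$ act on different blocks
in \eqref{e:lift}, not from the removal of a projection. We make no claim about running times. Methods
that treat these blocks differently are not schemes, and our lower bounds do not apply to them.
\end{rem}

\end{document}
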